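\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathit{Regret}}

\begin{document}
\title{Online Optimization under Relative Lipschitz Continuity: The Price of an Unknown Relative Strong Convexity Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of an Unknown Relative Strong Convexity Parameter}
\institute{}
\maketitle

\begin{abstract}
For relatively Lipschitz-continuous losses, Mirror Descent has regret $O(\sqrt T)$, and regret $O(\ln T)$ if the losses are also relatively strongly convex. The known subgradient methods with the second bound must be told the strong convexity parameters, in advance or after each round. In the Euclidean case this information is unnecessary. We prove that in the relative case it is necessary. Consider any randomized method that receives arbitrary local information about each loss at the point where it pays that loss. If it guarantees a sublinear regret $R_0$ for convex losses and a regret $R_1$ for relatively strongly convex ones, then $R_0R_1=\Omega(T)$. Mirror Descent with steps fixed in advance attains this trade-off up to a constant. It follows that the price of not knowing the parameter is $T^{1/3}$ up to a logarithm, and that parameter-free and strongly adaptive bounds are unattainable too. We also identify what removes the obstruction. One subgradient per loss gives adaptation to the unknown parameter at a polylogarithmic price, provided that it may be computed at a random auxiliary point. A deterministic auxiliary point does not suffice.

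\keywords{Online Optimization \and Relative Lipschitz Continuity \and Relative Strong Convexity \and Mirror Descent \and Universal Methods \and Lower Bounds.}
\end{abstract}

\section*{Introduction}

The regret attainable in online optimization depends on the curvature of the losses, and this curvature is seldom known. Much work has therefore gone into methods that adapt to it. A separate line of work replaces the norm in the Lipschitz and strong convexity conditions by a Bregman divergence \cite{Lu,LFN,Zhou}, which covers, for example, support vector machines and intersections of ellipsoids. This paper asks whether the two can be combined.

In round $t=1,\dots,T$ a method chooses a point $x_t$ of a compact convex set $Q\subset\R^n$ and pays $f_t(x_t)$. For an interval $I$ of rounds put
\[
\Reg_I(x):=\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big),\qquad \Reg_I:=\max_{x\in Q}\Reg_I(x).
\]
We write $\Reg_T$ when $I=\{1,\dots,T\}$. The losses and the prox-function $h$ are convex on an open convex set $U\supset Q$, and $h$ is continuously differentiable. Its Bregman divergence is assumed to satisfy
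\[
V(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le D^2,\qquad x,y\in Q.
\]
The divergence of another function $\psi$ is denoted by $V_\psi$. We take the two relative conditions in the form used in \cite{Savchuk,Zhou}.

\begin{definition}\label{def:lip}
A convex function $f$ is $M$-relatively Lipschitz-continuous if $\langle\gamma,x-y\rangle\le M\sqrt{2V(y,x)}$ for all $x,y\in Q$ and $\gamma\in\partial f(x)$.
\end{definition}

\begin{definition}\label{def:sc}
A convex function $f$ is $\mu$-relatively strongly convex if $f(y)\ge f(x)+\langle\gamma,y-x\rangle+\mu V(y,x)$ for all $x,y\in Q$ and $\gamma\in\partial f(x)$.
\end{definition}

Let $\F(\mu)$ be the class of functions with both properties, and let $\ell_T:=1+\ln T$. If all losses lie in $\F(\mu)$ and $\mu$ is known, then by Zhou, Portella, Schmidt and Harvey \cite{Zhou} the regret of Mirror Descent is at most a constant times
\begin{equation}\label{eq:bench}
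R^*(\mu):=\min\Big\{MD\sqrt T,\ \frac{M^2\ell_T}{\mu}\Big\},\qquad 0\le\mu\le \frac MD .
\end{equation}
Savchuk, Stonyakin, Alkousa, Zabirova, Titov and Gasnikov \cite{Savchuk} study the setting in which each loss gives away a single subgradient. Extending \cite{BHR}, they dispense with an a priori lower bound on the strong convexity parameters, and they allow functional constraints. Their step sizes, however, use the parameter $\mu_t$ of every loss already seen. This is a global quantity, which a subgradient does not reveal.

For Lipschitz losses in Euclidean space no such help is needed. Methods that grew out of MetaGrad \cite{MetaGrad} attain \eqref{eq:bench} for all $\mu$ at once, up to logarithms, from the subgradients at the points $x_t$ alone \cite{CO,Maler}; see \cite{Asgari} for recent work. The same feedback suffices to adapt to the distance to the comparator \cite{CO} and to all intervals of rounds \cite{DGS,UMA}. Beyond Lipschitz continuity, adaptation to the comparator is known for subgradients of linear growth \cite{JC}, and adaptation to the constants of relative continuity and smoothness is known in convex minimization \cite{AM}. The Euclidean arguments do not carry over to Definition~\ref{def:lip}, because linearization does not preserve it \cite{Zhou}. To our knowledge it was not known whether this is only a limitation of those arguments. We show that it is a limitation of all methods, in the following model.

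\begin{definition}\label{def:method}
A method knows $Q,h,M,D,T$. In round $t$ it uses the earlier answers and its random bits to choose a decision $x_t\in Q$ and a query $\hat x_t\in Q$. The answer is the germ of $f_t$ at $\hat x_t$, so two functions that coincide near $\hat x_t$ give the same answer. The method is \emph{standard} if always $\hat x_t=x_t$, and \emph{decoupled} if this is not required. The losses are fixed before the first round.
\end{definition}

The germ contains the value, the whole subdifferential and all derivatives that exist. Our upper bounds use just one subgradient from it.

The paper has three main sections. Sect.~\ref{sec:md} records what Mirror Descent achieves with a guessed parameter. Sect.~\ref{sec:lower} proves the main theorem, that no standard method has a better trade-off, and derives its consequences. Sect.~\ref{sec:dec} treats decoupled methods. The technical proofs are collected in Appendices A--D.

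Our results are the following.
\begin{itemize}
\item For standard methods we determine, up to a constant factor, the trade-off between the regret on convex losses and the regret on relatively strongly convex losses. In particular, a guarantee of order $\sqrt T$ for the former forces regret of order $\sqrt T$ for the latter. The lower bound holds for randomized methods, in dimension polynomial in $T$.
\item The smallest factor by which a standard method must exceed \eqref{eq:bench} is $T^{1/3}$, up to $\ell_T$. Adaptation to the comparator or to all intervals also has a polynomial price.
\item A randomized decoupled method attains \eqref{eq:bench} up to logarithms for all $\mu$, and does so on all intervals. For deterministic decoupled methods the trade-off remains. Thus, with one subgradient per loss, adaptation requires both decoupling and randomization, and together they are enough.
\end{itemize}

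\section{Mirror Descent with a Guessed Relative Strong Convexity Parameter}\label{sec:md}

In this section we consider a method whose steps do not depend on the losses. It is the benchmark for the lower bounds.

\begin{algorithm}
\caption{Mirror Descent with Steps Fixed in Advance.}\label{alg:md}
\begin{algorithmic}[1]
\REQUIRE $\hat\mu>0$, $\Lambda\in(0,\infty]$, $x_1\in Q$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and obtain $\gamma_t\in\partial f_t(x_t)$;
\STATE $\Lambda_t:=\min\{\hat\mu t,\Lambda\}$;
\STATE $x_{t+1}\in\arg\min_{x\in Q}\{\langle\gamma_t,x\rangle+\Lambda_tV(x,x_t)\}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next estimate follows from the usual analysis \cite{Savchuk,Zhou}, and we claim no novelty for it.

\begin{theorem}\label{thm:md}
If all $f_t$ lie in $\F(\mu)$, then Algorithm~\ref{alg:md} satisfies
\[
\Reg_T\le\frac{M^2\ell_T}{2\hat\mu}+\frac{M^2T}{2\Lambda}+
\begin{cases}0,&\mu\ge\hat\mu,\\ D^2\min\{\hat\mu T,\Lambda\},&\mu<\hat\mu.\end{cases}
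\]
\end{theorem}

\begin{proof}
For $x\in Q$, the optimality of $x_{t+1}$ and the three-point identity give
\[
\langle\gamma_t,x_{t+1}-x\rangle\le\Lambda_t\big(V(x,x_t)-V(x,x_{t+1})-V(x_{t+1},x_t)\big).
\]
By Definition~\ref{def:lip}, $\langle\gamma_t,x_t-x_{t+1}\rangle\le M^2/(2\Lambda_t)+\Lambda_tV(x_{t+1},x_t)$. Hence
\begin{equation}\label{eq:step}
\langle\gamma_t,x_t-x\rangle\le\frac{M^2}{2\Lambda_t}+\Lambda_t\big(V(x,x_t)-V(x,x_{t+1})\big).
\end{equation}
We sum over $t$ and use Definition~\ref{def:sc}. With $\Lambda_0=0$ this gives
\[
\Reg_T(x)\le\sum_{t=1}^T\frac{M^2}{2\Lambda_t}+\sum_{t=1}^T(\Lambda_t-\Lambda_{t-1}-\mu)V(x,x_t).
\]
It remains to use $1/\Lambda_t\le1/(\hat\mu t)+1/\Lambda$ and $0\le\Lambda_t-\Lambda_{t-1}\le\hat\mu$. \qed
\end{proof}

\section{Lower Bounds for Standard Methods}\label{sec:lower}

In this section we show that no standard method improves on the trade-off of Algorithm~\ref{alg:md}. Put
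\[
\mu_0:=\frac{M}{64D},\qquad c:=10^{-4}.
\]

\begin{theorem}\label{thm:main}
Let $M,D>0$ and let $1\le m\le T$ be integers. There are a polytope $Q\subset\R^n$ with $n=O(T^{13})$ and an infinitely differentiable, strongly convex prox-function $h$, with $V\le D^2$ on $Q\times Q$ and with minimum at $0\in Q$, such that every standard method, randomized or not, has at least one of the following properties.
\begin{enumerate}
\item[(a)] For some sequence of losses in $\F(\mu_0)$,
\[
\E\,\Reg_T\ge c\,MD\,\frac Tm .
\]
\item[(b)] For some sequence of losses in $\F(\mu_0m/T)$,
\[
\E\,\Reg_T\ge c\,MD\,m.
\]
In addition, $\E\,\Reg_I\ge cMDm$ for some sequence in $\F(\mu_0)$ and some interval $I$ of length $m$.
\end{enumerate}
In (a) the bound holds already for $\Reg_T(0)$.
\end{theorem}

Here is the idea. The set $Q$ is built from many cones with a common apex. In each block of $m$ rounds, one ray of one cone may have negative loss. A query at height $z$ in that cone costs about $z$ and uncovers a fraction of about $z+1/(4m)$ of the description of the ray. So a method must pay a constant to learn whether the ray is profitable. If it pays in every block, it loses $T/m$. If it skips a block, it may lose $m$.

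This way of counting over blocks comes from lower bounds for bandit problems \cite{DGS,GM}. Maxima of shifted affine functions that reveal their pieces in a fixed order go back to Nemirovski \cite{Nem}. The new ingredient is a relatively Lipschitz-continuous convex function whose local information is proportional to the loss paid for it.

\subsection*{The hard function}

Put
\[
L=4m,\quad \kappa=\frac1{8L^2},\quad \sigma=\frac{\kappa}{10T},\quad \theta=\frac\sigma L,\quad \varepsilon=\frac\theta4,\quad \lambda=\frac1{1000\,T},
\]
and fix a prime $q\in[100m/\varepsilon,\,200m/\varepsilon]$. All norms below are Euclidean.

For a string $s\in\mathbb F_q^i$ with $i\le2L$, let $w(s)\in\R^{q^2}$ be $q^{-1/2}$ times the indicator vector of the graph of the polynomial $s_1+s_2X+\dots+s_iX^{i-1}$ over $\mathbb F_q$. This is a unit vector. Two distinct polynomials of degree below $2L$ agree at fewer than $2L$ points, so
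\begin{equation}\label{eq:code}
0\le\langle w(s),w(s')\rangle\le 2L/q\le\varepsilon\qquad\text{for distinct }s,s'\in\mathbb F_q^i .
\end{equation}
For $u\in\mathbb F_q^{2L}$ let $u_{\le i}$ be its prefix of length $i$, and define
\[
v(u):=\Big(1,\ \tfrac1{\sqrt{2L}}\big(w(u_{\le1}),\dots,w(u_{\le2L})\big)\Big),\qquad
K:=\mathrm{conv}\big(\{0\}\cup\{v(u)\}_{u}\big).
\]
We write points as $\xi=(z,y)$ with $y=(y_1,\dots,y_{2L})$, and call $z$ the \emph{height} of $\xi$. On $K$ we have $\|y\|\le z\le1$. The geometry of $K$ is given by the convex function
\[
\psi(z,y):=z^2+\|y\|^2+\frac{\|y\|^2}{z+1/L},\qquad z>-1/L .
\]
Let $a^u_i(\xi):=\sqrt{2L}\,\langle w(u_{\le i}),y_i\rangle$. For $1\le j,k\le L$ define the affine functions
\[
\varphi^u_{j,k}(\xi):=\frac z2-\frac1k\sum_{i=j}^{j+k-1}a_i^u(\xi)+\kappa\,(2kLz-k^2+1)+\theta\,(L+1-j).
\]
Finally, for $0\le P<L$, put
\[
G_u:=\max_{j,k}\varphi^u_{j,k},\qquad \bar G_u:=\max\{G_u,\,z/2\},\qquad
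G_u^{P,k}:=\max_{j\le P+1,\ k'\le k}\varphi^u_{j,k'} .
\]
The function $G_u^{P,k}$ depends on $u$ only through $u_{\le P+k}$. We call $\xi\in K$ \emph{$P$-blind} for $u$ if $a_i^u(\xi)\le2\varepsilon$ for all $i>P$, and we set $k(\xi):=\max\{1,\lceil Lz\rceil\}$.

\begin{lemma}\label{lem:G}
Let $\xi=(z,y)\in K$ and $0\le P<L$.
\begin{enumerate}
\item[(i)] $G_u(0)=\sigma$, $G_u(v(u))\le-1/3$ and $G_u(\xi)\ge-1/2$.
\item[(ii)] Every subgradient $\gamma$ of $G_u$ or of $\bar G_u$ at $\xi$ satisfies $\langle\gamma,\xi-\xi'\rangle\le5\sqrt{V_\psi(\xi',\xi)}$ for all $\xi'\in K$.
\item[(iii)] If $\xi$ is $P$-blind, then $G_u(\xi)>z/2$, and $G_u=\bar G_u=G_u^{P,k(\xi)}$ near $\xi$.
\item[(iv)] If $\xi$ and $u_{\le P}$ are fixed and the other symbols of $u$ are independent and uniform, then $\xi$ fails to be $P$-blind with probability at most $1/(100m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
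See Appendix A. \qed
\end{proof}

\subsection*{The feasible set and the prox-function}

Let $N=\lfloor T/m\rfloor$, so that $N\ge T/(2m)$. Take disjoint index sets $\mathcal B_1,\dots,\mathcal B_N$ with $10^5T^2$ elements each. A point $x$ has one component $x^b=(z^b,y^b)$ for every $b$ in their union. Define
\[
Q:=\Big\{x:\ x^b\in K\text{ for all }b,\ \sum_bz^b\le1\Big\},\quad
\Psi(x):=\sum_b\psi(x^b),\quad H:=\Psi+\frac{\Psi^2}2 .
\]
The function $H$ is smooth and strongly convex on $U=\{x: z^b>-1/L\text{ for all }b\}$. Since $q=O(m^4T)$, the dimension is $O(NT^2Lq^2)=O(T^{13})$.

The many components serve one purpose. The curvature of $H$ can be removed from a component that the method has hardly used, and the method does not notice.

\begin{lemma}\label{lem:H}
Let $x,x'\in Q$.
\begin{enumerate}
\item[(i)] $H(0)=0\le H(x)\le7.5$ and $\|x'-x\|^2\le V_\Psi(x',x)\le V_H(x',x)\le41$.
\item[(ii)] For each $b$ there is a convex function $H_b\ge0$ on $U$ that coincides with $H$ near every point of $Q$ with $z^b\le\lambda$. It is at most $20L\lambda$ at every point of $Q$ whose components other than $b$ vanish.
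\item[(iii)] Every subgradient $\gamma$ of $H$ or of $H_b$ at $x$ satisfies $\langle\gamma,x-x'\rangle\le42\sqrt{V_H(x',x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Multiplying $h$ by $D^2$ and the losses by $MD$ reduces the theorem to the case $M=D=1$.
\begin{enumerate}
\item \emph{The losses.} Split the first $Nm$ rounds into $N$ consecutive blocks of length $m$. For each block $r$ draw $b_r\in\mathcal B_r$ and $u_r\in\mathbb F_q^{2L}$ uniformly and independently. Let $\nu=1/100$ and $\alpha=m/T$. We use the following random sequences.
\begin{itemize}
\item[$\mathsf A$:] In block $r$ the loss is $\nu H(x)+\bar G_{u_r}(x^{b_r})$. After the last block it is $\nu H$.
\item[$\mathsf B_r$:] This is $\mathsf A$ with $\bar G_{u_r}$ replaced by $G_{u_r}$ in block $r$.
\item[$\mathsf C_r$:] Before block $r$ this is $\mathsf A$ with $H$ replaced by $(1-\alpha)H_{b_r}+\alpha H$. In block $r$ it equals $\mathsf B_r$. After block $r$ the loss is $\nu\alpha H$.
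\end{itemize}
Take $h=H/41$, so that $V\le1$. By Lemmas~\ref{lem:G}(ii) and~\ref{lem:H}, every subgradient $\gamma$ of any of these losses at $x\in Q$ satisfies
\[
\langle\gamma,x-x'\rangle\le5.42\sqrt{V_H(x',x)}\le25\sqrt{2V(x',x)},\qquad x'\in Q.
\]
Also $41\nu/25\ge1/64$. After division by $25$, therefore, the losses of $\mathsf A$ and $\mathsf B_r$ lie in $\F(\mu_0)$, and those of $\mathsf C_r$ lie in $\F(\mu_0m/T)$. We compute with the undivided losses and divide at the end.

\item \emph{The method pays in every block.} Let $\mathcal E_r$ be the event that, in the run on $\mathsf A$, the heights $z_t^{b_r}$ of the decisions in block $r$ sum to at most $1/2$. Suppose first that $\Pr(\mathcal E_r)<0.9$ for all $r$. The losses of $\mathsf A$ are nonnegative, are at least $z^{b_r}/2$ in block $r$, and are at most $\sigma$ at $0$. Since $\sigma T\le1/1280$,
\[
\E\,\Reg_T(0)\ge\frac N{40}-\sigma T\ge\frac N{50}\ge\frac T{100m}.
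\]
Some realization of $\mathsf A$ attains this average, which gives (a). For the rest of the proof, fix $r$ with $\Pr(\mathcal E_r)\ge0.9$.

\item \emph{The runs agree before block $r$.} Condition on the random bits of the method and on the pairs $(b_i,u_i)$ with $i<r$. They determine the run on $\mathsf A$ before block $r$. Each point of that run has fewer than $1/\lambda$ components of height above $\lambda$, and $T/\lambda=|\mathcal B_r|/100$. So with probability at least $0.99$ we have $z_t^{b_r}\le\lambda$ in all these rounds. In that case Lemma~\ref{lem:H}(ii) and induction on $t$ show that the runs on $\mathsf A$, $\mathsf B_r$ and $\mathsf C_r$ have the same decisions and answers before block $r$.

\item \emph{The runs agree in block $r$.} Condition also on $b_r$. Continue the run on $\mathsf A$ into block $r$ by an auxiliary run with a counter $P$, initially $0$. When the method plays $x_t$, put $\xi_t=x_t^{b_r}$. If the heights of the points $\xi_t$ so far in the block sum to more than $1/2$, stop. Otherwise answer with the germ of
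\[
\nu H(x)+G_{u_r}^{P,k(\xi_t)}(x^{b_r})
\]
and increase $P$ by $k(\xi_t)$. (On histories that no admissible sequence produces, define the method arbitrarily.) Since $k(\xi)\le1+Lz$, we always have $P\le m+L/2<L$.

By induction, any two strings that share their first $P$ symbols, where $P$ is the current counter for one of them, give the same auxiliary run up to and including the current decision. Given that part of the run and those symbols, the remaining symbols of $u_r$ are thus independent and uniform. By Lemma~\ref{lem:G}(iv) and a union bound, with probability at least $0.99$ every $\xi_t$ is $P$-blind for the current $P$.

Suppose that this event, the event of step 3 and $\mathcal E_r$ all occur, which has probability at least $0.88$. By Lemma~\ref{lem:G}(iii), the auxiliary answers are the true answers for each of $\mathsf A$, $\mathsf B_r$ and $\mathsf C_r$. So all three runs follow the auxiliary run until it stops, and by $\mathcal E_r$ it does not stop inside the block. By Lemma~\ref{lem:G}(iii) again, all losses paid in block $r$ are then nonnegative.

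\item \emph{The missed ray.} On $\mathsf B_r$ and $\mathsf C_r$ the losses are nonnegative outside block $r$ and at least $-1/2$ inside it. By step 4, the expected loss of the method is at least $-0.06m$, both in block $r$ and in total.

Let $x^*$ have component $v(u_r)$ at the index $b_r$ and zeros elsewhere. Its loss in block $r$ is at most $(7.5\nu-1/3)m\le-m/4$. Its total loss on $\mathsf C_r$ outside block $r$ is at most
\begin{equation}\label{eq:outside}
T\,(20\nu L\lambda+7.5\nu\alpha+\sigma)\le0.08\,m .
\end{equation}
Hence the expected regret in block $r$ of $\mathsf B_r$ and the expected total regret on $\mathsf C_r$ are both at least $(0.25-0.08-0.06)m\ge m/10$. We fix realizations that attain these averages and divide by $25$. This gives (b). \qed
\end{enumerate}
\end{proof}

In the corollaries, a guarantee is a bound on the expected regret that holds for every pair $(Q,h)$ with $V\le D^2$. The method may depend on this pair in any way.

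\begin{corollary}\label{cor:trade}
Suppose that a standard method guarantees regret $MD\,R_0$ on $\F(0)$ and $MD\,R_1$ on $\F(\mu_0)$, where $1\le R_0\le cT/2$. Then
\[
R_0R_1\ge c^2\,T/2 .
\]
Conversely, for $\sqrt T\le m\le T/\ell_T$, Algorithm~\ref{alg:md} attains $R_0=34m$ and $R_1=33T/m$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=\lfloor R_0/c\rfloor+1\le2R_0/c\le T$. Property (b) is excluded, so $R_1\ge cT/m$. For the converse, use Theorem~\ref{thm:md} with $\hat\mu=\mu_0$ and $\Lambda=mM/D$. \qed
\end{proof}

\begin{corollary}\label{cor:price}
Let $\rho_T$ be the infimum of the numbers $\rho$ for which a single standard method guarantees regret $\rho R^*(\mu)$ on $\F(\mu)$ for all $\mu\in[0,M/D]$. Then
\[
\frac{c\,T^{1/3}}{128\,\ell_T}\le\rho_T\le2\,T^{1/3}.
\]
\end{corollary}
\begin{proof}
Let $M=D=1$ and $m=\lceil T^{2/3}\rceil$. In case (a), the ratio of the regret to $R^*(\mu_0)$ is at least $cT/(64m\ell_T)$. In case (b), its ratio to $R^*(\mu_0m/T)$ is at least $cm^2/(64T\ell_T)$. This proves the lower bound.

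Now run Algorithm~\ref{alg:md} with $\hat\mu=T^{-1/3}$ and $\Lambda=\infty$. Its regret is at most $T^{1/3}\ell_T/2$, plus $T^{2/3}$ if $\mu<\hat\mu$. We have $R^*(\mu)\ge\ell_T/2$ for all $\mu\le1$, and $R^*(\mu)\ge T^{1/3}$ for $\mu<\hat\mu$. \qed
\end{proof}

For Lipschitz losses in Euclidean space, each of the next three guarantees is attainable with $\rho$ polylogarithmic in $T$ \cite{CO,DGS,UMA}.

\begin{corollary}\label{cor:other}
Consider a standard method, and let $x_0$ minimize $h$ on $Q$.
\begin{enumerate}
\item If it guarantees $\E\,\Reg_T(x)\le\rho M\big(D+\sqrt{T\,V(x,x_0)}\big)$ on $\F(0)$ for all $x\in Q$, then $\rho\ge cT^{1/4}/2$.
\item If it guarantees $\E\,\Reg_I\le\rho MD\sqrt{|I|}$ on $\F(0)$ for all $I$, then $\rho\ge cT^{1/6}/2$.
\item If it guarantees $\E\,\Reg_I\le\rho MD$ on $\F(\mu_0)$ for all $I$, then $\rho\ge cT^{1/2}/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
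Apply Theorem~\ref{thm:main} with $m=\lceil T^{3/4}\rceil$, $\lceil T^{1/3}\rceil$ and $\lceil T^{1/2}\rceil$ respectively. Each of (a) and (b) gives the stated bound. In the first statement, case (a) is used with $x=x_0=0$. \qed
\end{proof}

\begin{remark}
These bounds cover problems with a functional constraint $g(x)\le0$, and hence the switching schemes of \cite{Savchuk}. Indeed, for $M=D=1$ the function $g=(\nu H-1)/25$ lies in $\F(\mu_0)$ and is negative on $Q$, so every step is productive. In particular, no rule that estimates the parameters $\mu_t$ from local information at the points $x_t$ can make those schemes attain \eqref{eq:bench} for all $\mu$.
\end{remark}

\section{The Case of Decoupled Queries}\label{sec:dec}

In this section each loss still gives away a single subgradient, but not necessarily at the point where the loss is paid. We run copies of Mirror Descent with different guesses and play a weighted average of their points. The weights follow the ML-Prod rule \cite{GSE}, applied to linearized losses as in \cite{USC}. The one available query goes either to the average or to a random copy. Decoupling is known to help in bandit problems as well \cite{AMS,TwoQ}.

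Fix a set $S\subset\{1,\dots,T\}$. For each $s\in S$, cut $\{1,\dots,T\}$ into consecutive \emph{windows} of length $s$, of which the last may be shorter. An \emph{expert} $e$ consists of a length $s\in S$, one of its windows $I_e$, and a guess
\[
\mu_e\in\big\{2^{-i}M/D:\ 0\le i\le\lceil\tfrac12\log_2T\rceil\big\}.
\]
It is \emph{active} in the rounds of $I_e$. Exactly $J:=|S|\,(1+\lceil\frac12\log_2T\rceil)$ experts are active in every round, and there are at most $JT$ experts in all.

\begin{algorithm}
\caption{Universal Mirror Descent with One Decoupled Subgradient.}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE $M,D,T,S$.
\STATE $p:=1/(2J)$; for every $e$ take any $x^e\in Q$, and set $W^e:=1$, $\beta_e:=\mu_e/(8M^2)$;
\FOR{$t=1,\dots,T$}
\STATE Play $x_t:=\sum_e\beta_eW^ex^e\big/\sum_e\beta_eW^e$, with both sums over the active experts;
\IF{a fresh fair coin shows heads}
\STATE Obtain $\gamma\in\partial f_t(x_t)$;
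\STATE $W^e:=W^e\big(1+\beta_e\langle\gamma,x_t-x^e\rangle\big)$ for all active $e$;
\ELSE
\STATE Choose an active $e$ uniformly at random and obtain $\gamma\in\partial f_t(x^e)$;
\STATE Replace $x^e$ by a minimizer over $x\in Q$ of $\langle\gamma,x\rangle+p\,\mu_e(t-\min I_e+1)\,V(x,x^e)$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dec}
Let all $f_t$ lie in $\F(\mu)$ for an unknown $\mu\in[0,M/D]$, and put $A:=J\ell_T+16\ln(JT)$. Then on every window $I$, Algorithm~\ref{alg:dec} satisfies
\[
\E\,\Reg_I\le4\min\Big\{MD\sqrt{A|I|},\ \frac{AM^2}\mu\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix C. \qed
\end{proof}

\begin{corollary}
Let $T\ge2$. With $S=\{T\}$, Algorithm~\ref{alg:dec} satisfies $\E\,\Reg_T=O(\ell_T\,R^*(\mu))$ for all $\mu\in[0,M/D]$. If $S$ consists of the powers of two up to $T$, then on every interval $I$
\[
\E\,\Reg_I=O\Big(\min\Big\{MD\sqrt{|I|\,\ell_T^3},\ \frac{M^2\ell_T^4}\mu\Big\}\Big).
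\]
\end{corollary}
\begin{proof}
We have $A=O(\ell_T^2)$ in the first case and $A=O(\ell_T^3)$ in the second. In the second case every interval is a disjoint union of dyadic windows, with at most two of each length. Add up their bounds. \qed
\end{proof}

The randomization in Algorithm~\ref{alg:dec} cannot be avoided.

\begin{theorem}\label{thm:det}
For the pair $(Q,h)$ of Theorem~\ref{thm:main}, every deterministic decoupled method has property (a) or property (b). Consequently, Corollaries~\ref{cor:trade} and~\ref{cor:price} hold for such methods as well.
\end{theorem}
\begin{proof}
See Appendix D. \qed
\end{proof}

\section*{Conclusions}

The relative conditions preserve the regret bounds of a tuned Mirror Descent, but they do not preserve the possibility of tuning it online. With local information at the played points, the guarantees for convex and for relatively strongly convex losses have a product of order at least $T$, and steps fixed in advance already attain this. The result may be compared with that of \cite{DTAB}, where relative smoothness is shown to preserve the rate of the gradient method but not acceleration.

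The cause is that exploration has a price, as it has with bandit feedback. One way around it is to report the parameters $\mu_t$, as in \cite{Savchuk}. Another is to compute the subgradient at a random auxiliary point.

Our lower bounds are worst-case over prox-functions. They do not exclude adaptation in a particular geometry, as \cite{JC} illustrates, and they make no claim about the more restrictive, norm-based form of relative continuity in \cite{Lu}. We have not optimized the constants or the dimension. It remains open which prox-functions admit adaptive standard methods, and how many queries per round a deterministic method needs.

\section*{Appendix A. Proof of Lemma~\ref{lem:G}}

Fix a representation $\xi=\sum_{u'}p_{u'}v(u')$ with $p_{u'}\ge0$ and $\sum_{u'}p_{u'}=z$. Let $\pi_i$ be the total weight of the strings $u'$ with $u'_{\le i}=u_{\le i}$. The sequence $\pi_i$ is nonincreasing. Write $a_i=a_i^u(\xi)$ and $\varphi_{j,k}=\varphi_{j,k}^u(\xi)$. By \eqref{eq:code},
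\begin{equation}\label{eq:a}
0\le a_i\le z,\qquad \pi_i\le a_i\le\pi_i+\varepsilon,\qquad a_{i'}\le a_i+\varepsilon\quad\text{for }i'\ge i .
\end{equation}
We call a pair $(j,k)$ active if $\varphi_{j,k}=G_u(\xi)$. Note that $2kLz-k^2=(Lz)^2-(k-Lz)^2$.

\medskip\noindent
(i) At $0$ the maximum is attained at $j=k=1$ and equals $\theta L=\sigma$. At $v(u)$ we have $z=1$ and $a_i=1$ for all $i$. As $\kappa\le1/128$,
\[
G_u(v(u))\le-\tfrac12+\kappa(L^2+1)+\sigma\le-\tfrac13 .
\]
Finally, $G_u(\xi)\ge\varphi_{1,1}\ge z/2-a_1\ge-1/2$.

\medskip\noindent
(ii) We first show that every active pair satisfies
\begin{equation}\label{eq:active}
Lz<k+1 .
\end{equation}
Suppose that $k+1\le Lz$. Then $k+1\le L$, so $(j,k+1)$ is an admissible pair. Passing from $k$ to $k+1$ raises the average of the $a_i$ by at most $\varepsilon$, by \eqref{eq:a}. It raises the term with $\kappa$ by $\kappa(2Lz-2k-1)\ge\kappa>\varepsilon$. So $(j,k)$ is not active.

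Now let $(j,k)$ be active. Write $\frac1k\sum_{i=j}^{j+k-1}a_i^u(z,y)=\langle\omega,y\rangle$, where $\|\omega\|^2=2L/k$. Let $\xi'=(z',y')\in K$, and put $s=y/(z+1/L)$ and $\zeta'=z'+1/L$. Direct computation gives
\begin{equation}\label{eq:psi}
\nabla\psi(\xi)=2\xi+(-\|s\|^2,\,2s),\qquad
V_\psi(\xi',\xi)=\|\xi'-\xi\|^2+\frac{\|y'-\zeta's\|^2}{\zeta'} .
\end{equation}
Put $\Delta=\sqrt{V_\psi(\xi',\xi)}$, so that $|z'-z|\le\Delta$. By \eqref{eq:a}, $\langle\omega,y\rangle\in[0,z]$ and $\langle\omega,y'\rangle\in[0,z']$.

If $z'>2z$, then $|\langle\omega,y'-y\rangle|\le z'\le2(z'-z)\le2\Delta$.

If $z'\le2z$, then $L\zeta'\le2(k+1)+1\le5k$ by \eqref{eq:active}. We have $y'-y=(y'-\zeta's)+(z'-z)s$ and $\langle\omega,s\rangle\in[0,1]$. Therefore
\[
|\langle\omega,y'-y\rangle|\le\sqrt{2L\zeta'/k}\;\Delta+|z'-z|\le(\sqrt{10}+1)\Delta .
\]

The coefficient of $z$ in $\varphi^u_{j,k}$ is $1/2+k/(4L)\le3/4$. In both cases, then,
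\[
\langle\nabla\varphi^u_{j,k},\xi-\xi'\rangle\le(\sqrt{10}+7/4)\Delta\le5\Delta .
\]
The gradient of $z/2$ satisfies the same bound. Every subgradient of $G_u$ or $\bar G_u$ at $\xi$ is a convex combination of this gradient and the gradients of active pieces.

\medskip\noindent
(iii) Let $\xi$ be $P$-blind and put $k^*=k(\xi)\le L$. First,
\[
G_u(\xi)\ge\varphi_{P+1,1}\ge z/2-2\varepsilon+\theta>z/2,
\]
so $\bar G_u=G_u$ near $\xi$. If $j>P+1$, then $\varphi_{P+1,k}-\varphi_{j,k}\ge\theta-2\varepsilon>0$. If $k>k^*$, then $(k-Lz)^2\ge(k^*-Lz)^2+1$, because $k^*\ge Lz$. So for every $j$
\[
\varphi_{P+1,k^*}-\varphi_{j,k}\ge\kappa-\theta L-2\varepsilon>0 .
\]
Thus all active pairs have $j\le P+1$ and $k\le k^*$. The other pieces remain strictly below the maximum in a neighbourhood of $\xi$.

\medskip\noindent
(iv) If $a_i>2\varepsilon$ for some $i>P$, then $\pi_{P+1}\ge\pi_i>\varepsilon$ by \eqref{eq:a}. With $u_{\le P}$ fixed, the values of $\pi_{P+1}$ for the $q$ choices of $u_{P+1}$ sum to at most $1$. So at most $1/\varepsilon$ of them exceed $\varepsilon$, and the probability is at most $1/(q\varepsilon)\le1/(100m)$. \qed

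\section*{Appendix B. Proof of Lemma~\ref{lem:H}}

We keep the notation of \eqref{eq:psi}. On $K$ we have $\|s\|\le1$, and hence $0\le\psi\le3z$ and $\|\nabla\psi\|\le5$.

\medskip\noindent
(i) The bound on $\psi$ gives $0\le\Psi\le3$ and $0\le H\le7.5$ on $Q$. For $\xi,\xi'\in K$ we have $\|\xi'-\xi\|^2\le2z+2z'$. Since $\|s\|^2/L\le z$, also
\[
\frac{\|y'-\zeta's\|^2}{\zeta'}=\frac{\|y'\|^2}{\zeta'}-2\langle s,y'\rangle+\Big(z'+\frac1L\Big)\|s\|^2\le4z'+z .
\]
Summing \eqref{eq:psi} over the components gives $\|x'-x\|^2\le V_\Psi(x',x)\le9$. The remaining claims follow from the identity
\begin{equation}\label{eq:VH}
V_H(x',x)=\big(1+\Psi(x)\big)V_\Psi(x',x)+\tfrac12\big(\Psi(x')-\Psi(x)\big)^2 .
\end{equation}

\medskip\noindent
(ii) Note that $L\ge4$ and $L\lambda\le0.004$. If $\|\xi\|\le2\lambda$, then $z+1/L\ge1/(2L)$ and $\|s\|\le4L\lambda$, so $\|\nabla\psi(\xi)\|\le4\lambda+3\|s\|\le13L\lambda$. Define
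\[
\tilde\psi(\xi):=\max_{\|\xi_0\|\le2\lambda}\big\{\psi(\xi_0)+\langle\nabla\psi(\xi_0),\xi-\xi_0\rangle\big\}.
\]
This function is convex and $13L\lambda$-Lipschitz. It satisfies $0\le\tilde\psi\le\psi$, and it equals $\psi$ on the ball $\|\xi\|\le2\lambda$. Put
\[
\Psi_b(x):=\tilde\psi(x^b)+\sum_{b'\ne b}\psi(x^{b'}),\qquad H_b:=\Psi_b+\Psi_b^2/2 .
\]
Then $H_b$ is convex and nonnegative on $U$. If $x\in Q$ and $z^b\le\lambda$, then $\|x^b\|\le\sqrt2\lambda<2\lambda$, so $H_b=H$ near $x$. If $x\in Q$ has no nonzero component other than $x^b$, then $\Psi_b(x)\le13\sqrt2L\lambda\le19L\lambda\le0.08$. Hence $H_b(x)\le20L\lambda$.

\medskip\noindent
(iii) Put $\Delta=\sqrt{V_H(x',x)}$. By \eqref{eq:VH} and $V_\Psi\le9$,
\[
\langle\nabla\Psi(x),x-x'\rangle=\Psi(x)-\Psi(x')+V_\Psi(x',x)\le(\sqrt2+3)\Delta\le4.5\Delta .
\]
A subgradient of $\Psi_b$ at $x$ differs from $\nabla\Psi(x)$ by a vector of norm at most $5+13L\lambda\le6$. As $\|x-x'\|\le\Delta$, its inner product with $x-x'$ is at most $10.5\Delta$. By the chain rule, passing from $\Psi$ and $\Psi_b$ to $H$ and $H_b$ multiplies the subgradients by a number in $[1,4]$. \qed

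\section*{Appendix C. Proof of Theorem~\ref{thm:dec}}

Definition~\ref{def:lip} bounds $\langle\gamma,x-y\rangle$ from one side only. The weights require a bound from both sides.

\begin{lemma}\label{lem:two}
If $f\in\F(0)$, $x,y\in Q$ and $\gamma\in\partial f(x)$, then $\langle\gamma,x-y\rangle^2\le8M^2V(y,x)$.
\end{lemma}
\begin{proof}
Let $x'=(x+y)/2$ and $\gamma'\in\partial f(x')$. By monotonicity of the subdifferential,
\[
\langle\gamma,y-x\rangle\le2\langle\gamma',x'-x\rangle\le2M\sqrt{2V(x,x')} .
\]
Since $x'-x=y-x'$, the three-point identity gives
\[
V(x,x')+V(x',x)=\langle\nabla h(x')-\nabla h(x),y-x'\rangle=V(y,x)-V(y,x')-V(x',x).
\]
Hence $V(x,x')\le V(y,x)$. The opposite sign is covered by Definition~\ref{def:lip}. \qed
\end{proof}

Fix a window $I$, a point $x\in Q$ and an expert $e$ with $I_e=I$. Let $x_t^e$ be the point of this expert at the start of round $t$.

\begin{enumerate}
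\item \emph{The weights.} Let $\chi_t$ be the indicator of heads in round $t$. In such a round put $r_t=\langle\gamma,x_t-x_t^e\rangle$. By Lemma~\ref{lem:two}, $\beta_er_t^2\le\mu_eV(x_t^e,x_t)$ and $|\beta_er_t|\le1/2$. This holds for every active expert, so all weights remain positive. The choice of $x_t$ keeps their sum constant, and hence $W^e\le JT$. As $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
\[
\sum_{t\in I}\chi_t\big(r_t-\mu_eV(x_t^e,x_t)\big)\le\frac{\ln(JT)}{\beta_e}.
\]
By Definition~\ref{def:sc}, $r_t\ge f_t(x_t)-f_t(x_t^e)+\mu V(x_t^e,x_t)$. The variable $\chi_t$ has mean $1/2$ and is independent of $(x_t,x_t^e)$. Therefore
\[
\E\sum_{t\in I}\big(f_t(x_t)-f_t(x_t^e)\big)\le\frac{16M^2\ln(JT)}{\mu_e}+(\mu_e-\mu)_+D^2|I| .
\]

\item \emph{The expert.} Let $\chi_t^e$ indicate that $e$ receives the query, which has probability $p$ given the past. Put $\Lambda_t=\mu_e(t-\min I+1)$. We apply \eqref{eq:step} with $p\Lambda_t$ in place of $\Lambda_t$ and use Definition~\ref{def:sc}:
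\[
\frac{\chi_t^e}p\big(f_t(x_t^e)-f_t(x)+\mu V(x,x_t^e)\big)\le\frac{\chi_t^eM^2}{2p^2\Lambda_t}+\Lambda_t\big(V(x,x_t^e)-V(x,x_{t+1}^e)\big).
\]
If $\chi_t^e=0$, both sides vanish. The sum of the last terms over $t\in I$ is at most $\mu_e\sum_{t\in I}V(x,x_t^e)$. Taking expectations, we get
\[
\E\sum_{t\in I}\big(f_t(x_t^e)-f_t(x)\big)\le\frac{JM^2\ell_T}{\mu_e}+(\mu_e-\mu)_+D^2|I| .
\]

\item \emph{The guess.} The losses are fixed in advance, so $x$ may be taken to minimize their sum over $I$. Steps 1 and 2 give
\[
\E\,\Reg_I\le AM^2/\mu_e+2(\mu_e-\mu)_+D^2|I| .
\]
Let $\bar\mu=\max\{\mu,\frac MD\sqrt{A/|I|}\}$. The bound to be proved equals $4AM^2/\bar\mu$. If $A>|I|$, it equals $4MD\sqrt{A|I|}$, and it follows from $\Reg_I\le\sqrt2MD|I|$. Otherwise $M/(D\sqrt T)\le\bar\mu\le M/D$, so some guess satisfies $\bar\mu/2\le\mu_e\le\bar\mu$. For this guess the first term is at most $2AM^2/\bar\mu$. The second term vanishes if $\bar\mu=\mu$, and otherwise it is at most $2\bar\mu D^2|I|=2AM^2/\bar\mu$. \qed
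\end{enumerate}

\section*{Appendix D. Proof of Theorem~\ref{thm:det}}

We use the blocks, the constants $\nu,\alpha$ and the normalization from the proof of Theorem~\ref{thm:main}. The new loss terms below are convex and $1$-Lipschitz in the Euclidean norm. By Lemma~\ref{lem:H}(i), step 1 of that proof applies to them unchanged.

\begin{enumerate}
\item \emph{The base sequence.} Since the method is deterministic, we can build a fixed sequence $\mathsf A$ by running it. Call a round of block $r$ a \emph{probe} if component $b_r$ of the query $\hat x_t$ has height above $1/L$. In a probe the loss is $\nu H(x)+z^{b_r}/2$. In the other rounds of the block it is $\nu H(x)+\bar G_{u_r}(x^{b_r})$. After the last block it is $\nu H$.

The pairs $(b_r,u_r)$ are chosen in order. Take $b_r\in\mathcal B_r$ whose height is at most $\lambda$ in all earlier queries. To choose $u_r$, consider the auxiliary run in which probes are answered truthfully and every other query is answered from $\nu H(x)+G_{u_r}^{P,1}(x^{b_r})$, after which $P$ grows by one. Here $P$ starts at $0$ and stays at most $m<L$. For uniform $u_r$, Lemma~\ref{lem:G}(iv) shows as before that, with probability at least $0.98$, the components $b_r$ of all decisions and queries of the block are $P$-blind for the current $P$. Fix such a string $u_r$.

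Outside the probes, $k(\hat x_t^{b_r})=1$. By Lemma~\ref{lem:G}(iii) the auxiliary run is therefore the true run, with either $\bar G_{u_r}$ or $G_{u_r}$ in the losses. Moreover, $G_{u_r}(x_t^{b_r})\ge0$ throughout the block.

\item \emph{Some block $r$ has at most $m/10$ probes.} Form $\mathsf B_r$, $\mathsf C_r$ and $x^*$ from $\mathsf A$ as in the proof of Theorem~\ref{thm:main}. The run is unchanged up to the end of block $r$, and the method pays a nonnegative loss in every round. The loss of $x^*$ in block $r$ is at most
\[
\big(0.075-\tfrac9{10}\cdot\tfrac13+\tfrac1{10}\cdot\tfrac12\big)m=-0.175\,m,
\]
and \eqref{eq:outside} still holds. So both regrets in (b) are at least $m/12$. After division by $25$ they are at least $cm$.

\item \emph{Every block has more than $m/10$ probes.} Then there are at least $T/20$ probes. Choose an index $b_0\notin\{b_1,\dots,b_N\}$ whose height is at most $\lambda$ in all $T$ decisions. This is possible because $T/\lambda+N<10^5T^2$. Put $\delta=1/(2L)$. In every probe of every block $r$, replace $z^{b_r}/2$ by
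\[
\max\{z^{b_r}/2,\ \delta-z^{b_0}\}.
\]
At the query of a probe the first entry is strictly larger, so the run is unchanged. The method now pays at least $\delta-\lambda\ge0.99\delta$ in every probe, and at least $0$ in every other round.

Let $x^\circ$ have component $\delta v(u_1)$ at the index $b_0$ and zeros elsewhere. Then $\Psi(x^\circ)=2\delta^2+\delta/3$, and $H(x^\circ)\le\delta$ because $\delta\le1/8$. The displayed maximum vanishes at $x^\circ$. So the loss of $x^\circ$ is at most $\nu\delta+\sigma\le0.02\delta$ in every round. Hence
\[
\Reg_T\ge\Big(\frac{0.99}{20}-0.02\Big)\delta T\ge\frac T{320m}.
\]
After division by $25$ the losses lie in $\F(\mu_0)$, and (a) holds. \qed
\end{enumerate}

\end{document}
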